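# Does Exact Decomposable Minimization Need Quadratically Many Queries? A Scale-Free Oracle Complexity Study

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many learning and inference problems minimize a sum of $r$ convex or submodular terms, each depending on at most $d$ variables. An approximate minimizer can be found with a number of oracle queries nearly linear in $r$. For exact minimization with arbitrary real values, the known bounds are quadratic in $r$ or exponential in $d$. We show that neither cost is necessary. A deterministic algorithm makes $\mathcal O(rd^2\log(2rdN))$ first-order queries to individual terms and returns a feasible point at least as good as every feasible integer point of a box of side $N$. No Lipschitz constant, accuracy parameter or condition number enters the bound. Consequently, a sum of real-valued submodular functions can be minimized exactly with $\mathcal O(rd^3\log(2rd))$ evaluations. The algorithm reuses stale subgradients and queries a term again only when an exponentially weighted estimate of its optimal variables has drifted.

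## I. Introduction

Objectives with many terms, each involving few variables, arise in higher-order graphical models, hypergraph clustering and risk minimization with sparse data. The best-studied discrete instance is *Decomposable Submodular Function Minimization* (DSFM) [1]–[4]. When the terms are black boxes, the basic cost is the number of queries to individual terms.

This paper asks for that cost when the answer must be **exact**. Suppose there are $r$ terms, each depending on at most $d$ of the $n$ variables. Dong et al. [5] reach relative accuracy $\epsilon$ with $\mathcal O(rd\log(rd/\epsilon))$ queries, and explicitly restrict attention to this weakly polynomial regime. With real values, no choice of $\epsilon$ ensures exactness. With integer values of $r$ bits, the required $\epsilon$ makes their bound quadratic in $r$.

Two approaches avoid the dependence on values. One applies Jiang's lattice cutting-plane method [6] to the whole sum. It queries every term at every step, which is quadratic in $r$ when $n$ grows with $r$. The other, in the submodular case, reads all $2^d$ values of every term. This leaves the following question.

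*Is there an exact algorithm whose query count is nearly linear in $r$, polynomial in $d$, and independent of the function values?*

There are two obstacles. First, a subgradient of one term excludes no candidate solution, since the other terms may outweigh it. The algorithm must make global progress while most of its information is out of date. Second, the terms may live on unrelated numerical scales, so progress cannot be measured by the optimality gap.

We handle the first obstacle by turning stale subgradients into local scores whose weighted sum cannot increase at an optimum. We handle the second with a lattice-normalized partition function of these scores.

The answer is affirmative and, as far as we know, the first bound of this kind. The table compares the results for $r,d\ge2$, with variables in $[0,N]$ in the convex case.

| Method | First-order queries | DSFM evaluations | Exact for real values |
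|---|---|---|---|
| Dong et al. [5] | $\mathcal O(rd\log\frac{rd}{\epsilon})$ | $\mathcal O(rd^2\log\frac{rd}{\epsilon})$ | no |
| Jiang [6], on the sum | $\mathcal O(rn\log(nN))$ | $\mathcal O(rdn\log n)$ | yes |
| Reading every value | – | $r2^d$ | yes |
| This paper | $\mathcal O(rd^2\log(rdN))$ | $\mathcal O(rd^3\log(rd))$ | yes |

Exactness in the convex case presumes an integer minimizer. Up to logarithms, we save a factor $n/d^2$ over [6]. For example, when $rd=\Theta(n)$ and $d=\log^2n$, the cost of exact DSFM drops from $\tilde{\mathcal O}(n^2)$ to $\tilde{\mathcal O}(n)$.

The dependence on $r$ is optimal up to a logarithm. We do not determine the optimal power of $d$, which in the convex case lies between one and two. We count queries only and make no claim about running time.

## II. Related Work

Exact minimization from an oracle goes back to Grötschel, Lovász and Schrijver [7]. For one submodular function, Lee, Sidford and Wong [8] obtained $\mathcal O(n^3\log^2n)$ evaluations in strongly polynomial time. With unrestricted computation, Jiang [6] obtained $\mathcal O(n\log(nN))$ separation queries for convex functions whose minimizers form an integral polytope, and hence $\mathcal O(n^2\log n)$ submodular evaluations. We borrow from that work the idea of measuring volume relative to a lattice, so that progress survives a drop in dimension.

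Decomposable structure has been exploited by continuous and combinatorial methods [1]–[3], and by scaling when the terms are univariate [9]. Query bounds nearly linear in $r$ were proved by Axiotis et al. [4] for DSFM and by Dong et al. [5] for convex terms. Ghadiri et al. [10] gave a communication analogue. The bounds of [4], [5], [10] all depend on the accuracy or the size of the values. The closest work is [5], which also queries one term at a time, using inner and outer approximations of its epigraph.

Our other ingredients have standard origins. Prices come from a restricted master problem, as in Dantzig–Wolfe decomposition [11]. The scores are analyzed by the potential method for exponential weights [12]. Bounding the error of a stale iterate by the movement since its last update is common in online learning with delays [13].

## III. Problem Formulation

**Decomposable Objective** There are $r$ blocks. Block $i$ has dimension $d_i\ge1$ and box $B_i=[0,N]^{d_i}$, where $N\ge1$ is an integer. Put $m=\sum_id_i$. We minimize
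$$F(x)=\sum_{i=1}^rf_i(x_i)\qquad\text{over }x=(x_1,\dots,x_r)\in K\subseteq\prod_iB_i .$$
The set $K$ couples the blocks. If term $i$ depends on the coordinates $E_i$ of a common vector, then
$$K=\{(\theta|_{E_1},\dots,\theta|_{E_r}):\theta\in[0,N]^n\}. \tag{1}$$

**Standing Assumption 1.** *Each $f_i:B_i\to\mathbb R$ is convex and unknown. A query $(i,z)$ with $z\in B_i$ returns $f_i(z)$ and a vector $g$ such that $f_i(y)\ge f_i(z)+\langle g,y-z\rangle$ for all $y\in B_i$.*

**Standing Assumption 2.** *The set $K$ is known, is convex, and contains an integer point.*

**Exactness** We use a guarantee that requires no promise about the location of the minimizer.

**Definition 1.** A point $\hat x\in K$ is *lattice-dominant* if $F(\hat x)\le F(x)$ for every $x\in K\cap\mathbb Z^m$.

If $F$ has an integer minimizer on $K$, a lattice-dominant point is an exact minimizer. Replacing $K$ by the convex hull of its integer points, we may assume that $K$ is a polytope.

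**Notation** A *lattice polytope* is the convex hull of a nonempty finite set of integer points. Norms are Euclidean, and $\sigma_S(w)=\max_{z\in S}\langle w,z\rangle$. We fix the following constants, which are not optimized:
$$a=10^{-2},\quad b=10^{-4},\quad c=10^{-7},\quad M=8m^3N,\quad L=\ln(5MN).$$
Since $L\le 8mN$, we have
$$d_i\le M,\qquad L\sum_id_i^2\le M. \tag{2}$$
For a unit vector $v$, define the convex function
$$\varphi_v(u)=\max\{\langle v,u\rangle-a,\,0\}-a .$$

## IV. Decomposition with Stale Subgradients

**Local Epochs** Block $i$ keeps a lattice polytope $P_i\subseteq B_i$ and a continuous convex *score* $V_i:P_i\to[-M,M]$. Each block runs through its own sequence of epochs, and $T_i$ counts those it has closed. Both $P_i$ and $V_i$ stay fixed during an epoch.

To *open* an epoch, let $k_i=\dim P_i$, and let $\mu_i$ be the probability measure on $P_i$ with density proportional to $e^{-V_i}$. Identify the affine hull of $P_i$ with $\mathbb R^{k_i}$ so that $\mu_i$ has mean zero and identity covariance. During the epoch, points and subgradients are written in these coordinates.

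By Lemma 2 in the Appendix, $P_i$ contains the ball of radius $a$ about the origin. Query the points of
$$S_i=\{0,\pm ae_1,\dots,\pm ae_{k_i}\}.$$
Set a function $R_i$, a vector $W_i$ and two counters $\Lambda_i,\Gamma_i$ to zero. More points of norm at most $a$ may join $S_i$ later.

Write $g_i(z)$ for the subgradient returned at $z$, and let
$$\gamma_i=\max_{z\in S_i}\|g_i(z)-g_i(0)\|.$$
Let $v_i$ be the unit direction of a maximizing difference, chosen arbitrarily if $\gamma_i=0$. A block with $k_i=0$ makes one query and then stays idle, with zero price and zero charge below.

**Prices and Charges** Let $K'$ be the intersection of $K$ with the product of the affine hulls of the $P_i$, written in local coordinates. Put $C=\prod_i\operatorname{conv}S_i$ and $g=(g_i(0))_i$. If $K'$ is nonempty, there are two cases.

*Feasible case: $K'\cap C\neq\emptyset$.* Let $\bar x$ minimize $\langle g,\cdot\rangle$ over $K'\cap C$. The normal cone of an intersection of polyhedra is the sum of their normal cones. Hence there is a price $w=(w_i)_i$ with
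$$\langle w_i,\bar x_i\rangle=\sigma_{S_i}(w_i)\ \ \forall i,\qquad \langle g+w,x-\bar x\rangle\ge0\ \ \forall x\in K'. \tag{3}$$
Set $\kappa_i=\gamma_i$ and
$$U=\sum_i\big(f_i(0)+\langle g_i(0),\bar x_i\rangle+a\gamma_i\big).$$

*Infeasible case: $K'\cap C=\emptyset$.* Set $\kappa_i=0$, and choose a separating price $w\ne0$ with
$$\sum_i\sigma_{S_i}(w_i)<\langle w,x\rangle\qquad\forall x\in K'. \tag{4}$$

In both cases, the *charge* of block $i$ is the convex function
$$\rho_i(u)=\sigma_{S_i}(w_i)-\langle w_i,u\rangle+\kappa_i\varphi_{v_i}(u). \tag{5}$$
Computing it requires no new query.

**Algorithm 1: Stale Subgradient Decomposition (SSD)**

Initialize $P_i=B_i$, $V_i=0$ and $T_i=0$, and open an epoch in every block. Then repeat the following steps.

1. *Price.* Stop if $K'$ is empty. Otherwise compute $w$ and $\kappa$, recording $(\bar x,U)$ in the feasible case. Stop if $w=0$ and $\kappa=0$.

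2. *Charge.* Increase $\eta$ continuously from zero, updating every block by
$$(R_i,W_i,\Lambda_i,\Gamma_i)\mathrel{+}=\frac{\eta}{d_i}\,(\rho_i,\ w_i,\ \|w_i\|,\ \kappa_i).$$
End this step as soon as, for some block with $k_i\geq1$, either $\|W_i\|$ or $\Gamma_i$ reaches $b$, or $\Lambda_i$ reaches the next multiple of $b/(2\sqrt{k_i})$.

3. *Close.* For every block with $k_i\ge1$ and $\max\{\|W_i\|,\Gamma_i,\Lambda_i/\sqrt{k_i}\}=b$, increase $T_i$ by one and set
$$P_i\leftarrow\operatorname{conv}\{\text{integer points }y\in P_i:(V_i+R_i)(y)\le M\},$$
$$V_i\leftarrow\max\{V_i+R_i,-M\},\qquad R_i\leftarrow0.$$
Integrality refers to the original coordinates. Stop if some $P_i$ is empty or if $c\sum_id_iT_i>L\sum_id_i^2$.

4. *Query.* Open a new epoch in every block that just closed. In every other block whose $\Lambda_i$ just reached a new multiple of $b/(2\sqrt{k_i})$, query $100W_i$ and add this point to $S_i$.

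On stopping, return the recorded $\bar x$ with the smallest $U$, in the original coordinates.

Step 2 ends at a finite positive $\eta$, because some $\Lambda_i$ or $\Gamma_i$ is increasing. After Step 3, convexity gives $|V_i|\le M$ on the new $P_i$. The points added in Step 4 have norm at most $100b=a$.

**The Telescoping Inequality** For a point $x\in\prod_iP_i$, define its total score
$$Q(x)=\sum_id_i\,(V_i+R_i)(x_i).$$
Step 2 adds $\eta\sum_i\rho_i(x_i)$ to $Q(x)$. The next lemma bounds this increment, however old the stored subgradients are.

**Lemma 1.** *Let $x\in K\cap\prod_iP_i$. In the infeasible case, $\sum_i\rho_i(x_i)<0$. In the feasible case,*
$$F(\bar x)\le U\qquad\text{and}\qquad\sum_i\rho_i(x_i)\le F(x)-U .$$

*Proof.* The infeasible case is (4). For the feasible case, let
$$h_i(u)=f_i(u)-f_i(0)-\langle g_i(0),u\rangle\ge0 .$$
At $z\in S_i$, the subgradient inequality gives
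$$h_i(z)\le\langle g_i(z)-g_i(0),z\rangle\le a\gamma_i.$$
By convexity, $h_i(\bar x_i)\le a\gamma_i$. Summing over the blocks gives $F(\bar x)\le U$.

Now let $z$ attain the maximum defining $\gamma_i$. Then
$$h_i(u)\ge h_i(z)+\gamma_i\langle v_i,u-z\rangle\ge\gamma_i(\langle v_i,u\rangle-a).$$
Together with $h_i\ge0$, this yields $h_i-a\gamma_i\ge\gamma_i\varphi_{v_i}$. By (3),
$$\begin{aligned}
F(x)-U&=\langle g,x-\bar x\rangle+\sum_i\big(h_i(x_i)-a\gamma_i\big)\\
&\ge\langle w,\bar x-x\rangle+\sum_i\gamma_i\varphi_{v_i}(x_i)=\sum_i\rho_i(x_i).\qquad\blacksquare
\end{aligned}$$

## V. Query Complexity Analysis

**An Exponential Moment Bound** By Lemma 1, charging cannot raise the total score of a point whose value is below every recorded $U$. We now show that closing epochs forces up the score of every surviving integer point.

**Theorem 1.** *At every moment of an epoch with $k_i\ge1$,*
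$$\mathbb E_{\xi\sim\mu_i}\,e^{-R_i(\xi)}\le\exp\Big(-13\|W_i\|^2-\frac{a\Gamma_i}{2}-\frac{a\Lambda_i}{4\sqrt{k_i}}\Big). \tag{6}$$
*Moreover, throughout the algorithm, every integer point $y\in P_i$ satisfies*
$$(V_i+R_i)(y)\ge cT_i-d_iL. \tag{7}$$

The proof is in the Appendix. Informally, the initial queries surround a ball of radius $a/\sqrt{k_i}$, and this margin pays for the staleness of the latest query. An epoch therefore lasts for a path of length $\mathcal O(\sqrt{k_i})$, with one query per $\Theta(1/\sqrt{k_i})$ of length. It buys a constant decrease of a potential with $\mathcal O(k_i)$ queries, and that potential starts at $d_iL$.

**SSD Is Exact** Combining Lemma 1 and Theorem 1 gives the main result.

**Corollary 1.** *Under Standing Assumptions 1 and 2, SSD returns a lattice-dominant point after*
$$\mathcal O\Big(\log(2mN)\sum_{i=1}^rd_i^2\Big)$$
*queries. If $F$ has an integer minimizer on $K$, the output is an exact minimizer.*

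*Proof.* An epoch with $k_i\ge1$ makes $2k_i+1$ initial queries and at most $2k_i-1$ further ones. Thus every epoch costs at most $4d_i$ queries. Epochs are opened only while $c\sum_id_iT_i\le L\sum_id_i^2$, so the total is at most
$$4m+\frac{4L}{c}\sum_id_i^2.$$
Every iteration that does not stop makes a query. Hence the algorithm stops.

Let $U^*$ be the smallest recorded $U$, with $U^*=\infty$ if nothing was recorded. Suppose that an integer point $x\in K$ has $F(x)<U^*$. We claim that throughout the run,
$$x\in\prod_iP_i\qquad\text{and}\qquad Q(x)\le0. \tag{8}$$

This holds initially, and Lemma 1 shows that Step 2 preserves it. Just before Step 3, inequalities (2), (7) and (8) give
$$-M\le-d_iL\le(V_i+R_i)(x_i)\le\frac{L}{d_i}\sum_{j\ne i}d_j^2\le M .$$
So Step 3 neither removes $x_i$ nor changes the value of $(V_i+R_i)(x_i)$. Step 4 changes no score. This proves (8).

Now consider why the algorithm stopped.

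- Neither $K'$ nor any $P_i$ can be empty, by (8).
- If $w=0$ and $\kappa=0$, the iteration is feasible and all charges vanish. Lemma 1 gives $F(x)\ge U\ge U^*$, a contradiction.
- If $c\sum_id_iT_i>L\sum_id_i^2$, then (7) gives $Q(x)>0$, contradicting (8).

Therefore no such $x$ exists. Since $K$ contains an integer point, $U^*$ is finite, and the output satisfies
$$F(\hat x)\le U^*\le\min_{x\in K\cap\mathbb Z^m}F(x).\qquad\blacksquare$$

**Submodular Sums** For $G:\{0,\dots,N\}^k\to\mathbb R$, define
$$\hat G(\theta)=\int_0^1G(\lfloor\theta+t\mathbf 1\rfloor)\,dt,\qquad\theta\in[0,N]^k.$$
This extension agrees with $G$ at integer points and is affine on each simplex of the standard triangulation of the box. For $N=1$ it is the Lovász extension, which is convex exactly when $G$ is submodular [14]. For general $N$, it is convex when $G$ is $L^\natural$-convex [15].

**Proposition 1.** *Let $G(\theta)=\sum_iG_i(\theta|_{E_i})$, where $|E_i|=d_i$ and each $G_i$ is a real-valued $L^\natural$-convex function on $\{0,\dots,N\}^{E_i}$. An exact minimizer of $G$ can be found deterministically with $\mathcal O(\log(2mN)\sum_id_i^3)$ evaluations of individual terms. In particular, exact DSFM takes $\mathcal O(\log(2m)\sum_id_i^3)$ evaluations.*

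*Proof.* Discard variables that occur in no term. Run SSD with $f_i=\hat G_i$ and $K$ as in (1).

To answer a query at $z$, evaluate $G_i$ at the $d_i+1$ vertices of a full-dimensional simplex of the triangulation containing $z$. The affine interpolant agrees with $\hat G_i$ on that simplex and, by convexity, lies below it on the box. It therefore supplies the value and a subgradient.

By Corollary 1, the output $\hat\theta$ satisfies
$$\int_0^1G(\lfloor\hat\theta+t\mathbf 1\rfloor)\,dt\le\min G.$$
The integrand is at least $\min G$ and equals $G(\lfloor\hat\theta\rfloor)$ on an interval of positive length. Hence $\lfloor\hat\theta\rfloor$ is a minimizer. $\blacksquare$

**Optimality** For completeness, we apply the classical resisting-oracle argument [16] to each block.

**Proposition 2.** *Let $N=2^q-1$ and $K=\prod_iB_i$. Every deterministic algorithm that finds a lattice-dominant point makes at least $mq$ queries on some instance with an integer minimizer.*

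*Proof.* In each block, the adversary keeps a box of integer candidates and a function $f_i$ that vanishes on it. Initially these are the whole box and the zero function.

On a query $z$, if several candidates remain, choose a coordinate $j$ whose range has several values. Split that range into equal halves, between $s$ and $s+1$. If $z_j\ge s+\frac12$, keep the lower half and let $\ell(y)=y_j-s$. Otherwise keep the upper half and let $\ell(y)=s+1-y_j$.

Replace $f_i$ by $\max\{f_i,\varepsilon\ell\}$ and answer according to this function. Its value at $z$ is positive. All earlier answers in this block were also positive, so they remain valid for sufficiently small $\varepsilon>0$. Once a single candidate remains, keep $f_i$ fixed.

If fewer than $mq$ queries are made, some block receives fewer than $d_iq$ and retains several candidates. Treat that block of the output as one more query. The output then has positive value, while $F$ vanishes at the remaining integer candidates. $\blacksquare$

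Thus, for bounded block dimension and $N\ge r^{\Omega(1)}$, the deterministic query complexity is $\Theta(r\log N)$.

## VI. Conclusion

Decomposable convex functions with an integer minimizer, and decomposable submodular functions, can be minimized exactly with a number of queries nearly linear in the number of terms. The bound is polynomial in the size of each term and independent of all function values. The proof compares two estimates of one score: prices keep it nonpositive at any integer point that would beat the output, while closed epochs force it up at every surviving integer point.

Two questions remain. The first is whether $\sum_id_i^2$ can be lowered to $\sum_id_i$, possibly with randomization. The second is whether the same query bound can be attained in strongly polynomial time. SSD solves one linear program per iteration, but its local steps enumerate integer points and compute exact moments.

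## Appendix

*Proof of Theorem 1.* Fix a block and drop its index. Measure time within an epoch by the accumulated value $\tau$ of $\eta/d$. Then $\dot W=w$, $\dot\Lambda=\|w\|$ and $\dot\Gamma=\kappa$, with piecewise constant right-hand sides. By (5),
$$R(u)=A-\langle W,u\rangle+\Phi(u),\qquad A=\int\sigma_S(w)\,d\tau,\qquad\Phi=\int\kappa\varphi_v\,d\tau. \tag{9}$$

*The cost of staleness.* Suppose $k\ge1$. Let $W'$ be the value of $W$ at the latest query of this epoch, so that $100W'\in S$. The query rule gives $\|W-W'\|\le b/(2\sqrt k)$. Hence
$$\sigma_S(w)\ge100\langle w,W\rangle-\frac{a\|w\|}{2\sqrt k}.$$
The points $\pm ae_j$ also give $\sigma_S(w)\ge a\|w\|/\sqrt k$. Averaging these two bounds,
$$\sigma_S(w)\ge50\langle w,W\rangle+\frac{a\|w\|}{4\sqrt k}.$$
Since $W$ starts at zero and $\dot W=w$, integration yields
$$A\ge25\|W\|^2+\frac{a\Lambda}{4\sqrt k}. \tag{10}$$

*The linear term.* Since $\|W\|\le b$, Lemma 2(ii) gives
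$$\mathbb E\,e^{2\langle W,\xi\rangle}\le e^{24\|W\|^2}. \tag{11}$$

*The curvature term.* For any unit vector $v$, let $E=\{\langle v,\xi\rangle\ge10a\}$. Lemma 2(i) gives $\mathbb P(E)\ge1/4$, and $\varphi_v(\xi)\ge a(8\cdot\mathbf 1_E-1)$.

Put $s=2a\Gamma\le2ab$. Using $1-e^{-8s}\ge6s$,
$$\mathbb E\,e^{-2\Gamma\varphi_v(\xi)}\le e^s\Big(1-\frac{1-e^{-8s}}4\Big)\le e^{s-3s/2}=e^{-a\Gamma}.$$
If $\Gamma>0$, then $\Phi/\Gamma$ is a convex combination of functions $\varphi_v$. Convexity of the exponential gives
$$\mathbb E\,e^{-2\Phi(\xi)}\le e^{-a\Gamma}, \tag{12}$$
which also holds when $\Gamma=0$. By Cauchy–Schwarz,
$$\mathbb E\,e^{-R(\xi)}\le e^{-A}\big(\mathbb E\,e^{2\langle W,\xi\rangle}\big)^{1/2}\big(\mathbb E\,e^{-2\Phi(\xi)}\big)^{1/2}.$$
Substituting (10)–(12) proves (6).

*The range of the score.* We have $0\le A\le a\Lambda\le ab\sqrt k$, and Lemma 2(iii) gives $\|u\|\le10M$ on $P$. Thus (9) implies
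$$|R(u)|\le ab\sqrt k+2b\|u\|+ab\le M .$$
So $|V+R|\le2M$ on $P$ at all times. This also holds when $k=0$, since then $R=0$.

*The potential.* For a lattice polytope $P$, let $\nu_P$ be Lebesgue measure on its affine hull, normalized so that a fundamental cell of the integer lattice in that hull has measure one. For a single point, $\nu_P$ is the unit mass. Define
$$\Psi(P,H)=\ln\Big((5M)^{\dim P}\int_Pe^{-H}\,d\nu_P\Big).$$
Initially $\Psi(P,V)=d\ln(5MN)=dL$. During an epoch, (6) gives
$$\Psi(P,V+R)=\Psi(P,V)+\ln\mathbb E\,e^{-R(\xi)}\le\Psi(P,V).$$
When the epoch closes, the decrease is at least
$$\min\{13b^2,\ ab/2,\ ab/4\}\ge c.$$

By Lemma 3, shrinking $P$ to a nonempty lattice polytope in Step 3 does not increase $\Psi$. Raising the score to at least $-M$ does not increase it either. Therefore, whenever $P$ is nonempty,
$$\Psi(P,V+R)\le dL-cT.$$
Finally, apply Lemma 3 with $P'=\{y\}$ to obtain
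$$-(V+R)(y)=\Psi(\{y\},V+R)\le dL-cT.$$
This is (7). $\blacksquare$

**Lemma 2.** *Let $1\le k\le M$. Let $\xi$ have density proportional to $e^{-V}$ on a full-dimensional polytope $P\subset\mathbb R^k$, where $V$ is convex and $|V|\le M$. Suppose that $\xi$ has mean zero and identity covariance. Then, for every unit vector $v$:*

*(i) $\mathbb P(\langle v,\xi\rangle\ge1/10)\ge1/4$, and $P$ contains the ball of radius $a$ about the origin;*

*(ii) $\mathbb E\,e^{s\langle v,\xi\rangle}\le e^{6s^2}$ for $|s|\le1/2$;*

*(iii) $\|p\|\le10M$ for every $p\in P$.*

*Proof.* The variable $X=\langle v,\xi\rangle$ is log-concave with mean zero and variance one. We use three facts about such variables [17, Section 5]: the density of $X$ is at most $1$; $\mathbb P(X\ge0)\ge1/e$; and $\mathbb P(|X|\ge t)\le e^{1-t}$ for $t\ge0$.

For (i), the first two facts give $\mathbb P(X\ge1/10)\ge1/e-1/10>1/4$. If a point of norm at most $a$ lay outside $P$, separation would give a unit vector $v$ with $\langle v,\xi\rangle<a$ almost surely. This contradicts the bound just proved.

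For (ii), integrating the tail bound gives $\mathbb E|X|^j\le e\,j!$. Since $\mathbb EX=0$,
$$\mathbb E\,e^{sX}\le1+e\sum_{j\ge2}|s|^j\le1+2es^2\le e^{6s^2}.$$

For (iii), let $p\ne0$ and take $v=p/\|p\|$. The map $u\mapsto(u+p)/2$ sends $P\cap\{\langle v,u\rangle\ge0\}$ into $P\cap\{\langle v,u\rangle\ge\|p\|/2\}$. It multiplies volume by $2^{-k}$ and the density by at least $e^{-2M}$. Hence
$$2^{-k}e^{-2M-1}\le e^{1-\|p\|/2},$$
and $\|p\|\le2k+4M+4\le10M$. $\blacksquare$

**Lemma 3.** *Let $P'\subseteq P$ be lattice polytopes in $\mathbb R^d$ with $d\le M$. Let $H$ be continuous and convex on $P$, with $|H|\le2M$. Then $\Psi(P',H)\le\Psi(P,H)$.*

*Proof.* If the dimensions agree, so do the two measures, and the claim is immediate. Otherwise let $k=\dim P'$, choose a vertex $p$ of $P$ outside the affine hull of $P'$, and put $P''=\operatorname{conv}(P'\cup\{p\})$. By induction on the difference of dimensions, it suffices to show that $\Psi(P',H)\le\Psi(P'',H)$.

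Translate a vertex of $P'$ to the origin. A basis of the integer lattice in the span of $P'$ extends to a basis of the integer lattice in the span of $P''$. In this basis, both normalized measures are ordinary Lebesgue measures, and the last coordinate of $p$ is a nonzero integer $h$.

The section of $P''$ at height $sh$ is $(1-s)P'+sp$. By convexity,
$$H((1-s)y+sp)\le H(y)+4Ms\qquad(y\in P').$$
Using $|h|\ge1$ and $e^{-s}\ge1-s$,
$$\begin{aligned}
\int_{P''}e^{-H}d\nu_{P''}&\ge|h|\int_0^1(1-s)^ke^{-4Ms}\,ds\int_{P'}e^{-H}d\nu_{P'}\\
&\ge\frac1{k+4M+1}\int_{P'}e^{-H}d\nu_{P'}.
\end{aligned}$$
Since $k+1\le d\le M$, the prefactor is at least $1/(5M)$. The additional factor $5M$ in $\Psi(P'',H)$ compensates for it. $\blacksquare$
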